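# A short proof of uniform $L_1$ posterior consistency in compact Gaussian shift experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider independent observations from possibly different mixtures of a Gaussian shift experiment, with shifts restricted to a norm compact subset of a separable Hilbert space. Majumdar (2007) proved that the posterior mass outside a Kullback–Leibler neighborhood of the average mixing distribution tends to zero in $L_1$, uniformly over mixing sequences whose average lies in the support of the hyperprior. We give a short, self-contained proof. The likelihood is normalized by the geometric mean of two mixture densities, after which only first moments and one finite cover are needed. Under the same assumptions, and for each fixed radius of the neighborhood, the proof shows that the convergence is exponentially fast.

*MSC:* Primary 62F15; 62F12; secondary 62C25

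*Keywords:* Compound model; Consistency; Gaussian shift; Hellinger affinity; Hyperprior; Mixture; Posterior

## 1. Introduction

This note gives an elementary proof of the main theorem of Majumdar (2007), from which the other consistency results of that paper are derived. We describe the model and the theorem first, and then the idea of the proof and its antecedents.

We largely keep Majumdar's notation. The integral of $f$ with respect to a measure $\nu$ is written $\nu(f)$ or $\nu f$. The complement of $A$ is $A^c$, and $\delta_\theta$ is the point mass at $\theta$.

Let $\{P_\theta:\theta\in H\}$ be the Gaussian shift experiment indexed by a real separable Hilbert space $H$, and fix a nonempty norm compact set $\Theta\subset H$. With the topology of weak convergence, the set $\Omega$ of Borel probabilities on $\Theta$ is compact and metrizable. Each $\omega\in\Omega$ determines a mixture $P_\omega:=\int P_\theta\,d\omega(\theta)$, which has a density $p_\omega$ with respect to $\mu:=P_{\mathbf 0}$. A hyperprior is a Borel probability $\Lambda$ on $\Omega$. Its topological support is denoted by $S_\Lambda$; every open set that meets $S_\Lambda$ has positive $\Lambda$ measure. The posterior given $\underline x=(x_1,\dots,x_n)$ is

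$$
\Lambda_{\underline x}(A):=\frac{\int_A\prod_{\alpha=1}^n p_\omega(x_\alpha)\,d\Lambda(\omega)}{\int_\Omega\prod_{\alpha=1}^n p_\omega(x_\alpha)\,d\Lambda(\omega)}. \tag{1.1}
$$

Formula (1.1) treats the observations as identically distributed, but we study it when each has its own mixing distribution. For $\underline\omega=(\omega_1,\dots,\omega_n)\in\Omega^n$, put

$$
\boldsymbol P_{\underline\omega}:=P_{\omega_1}\times\dots\times P_{\omega_n},\qquad \bar\omega:=\frac1n\sum_{\alpha=1}^n\omega_\alpha .
$$

Finally, let

$$
\mathscr I_\pi(\omega):=P_\pi\ln(p_\pi/p_\omega),\qquad \mathscr V_\varepsilon(\pi):=\{\omega\in\Omega:\mathscr I_\pi(\omega)<\varepsilon\}.
$$

Theorem 3.1 of Majumdar (2007) states that, for every hyperprior $\Lambda$ and every $\varepsilon>0$,

$$
\sup_{\underline\omega\in\Omega^n:\ \bar\omega\in S_\Lambda}\boldsymbol P_{\underline\omega}\,\Lambda_{\underline x}\big(\mathscr V_\varepsilon(\bar\omega)^c\big)\longrightarrow0\qquad(n\to\infty). \tag{1.2}
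$$

Our Theorem 3.1 bounds this supremum by $Cr^n$, where $r<1$ does not depend on $\Lambda$. Corollary 3.1 recovers Majumdar's consequences for the Bayes, compound and empirical Bayes models.

The idea is as follows. Since Schwartz (1965), it has been customary to divide each factor in (1.1) by the true density $p_\pi$. One then shows that the numerator decays exponentially and, by a different argument, that the denominator decays more slowly. To rule out a neighborhood of an alternative $\omega$, we divide instead by $q=\sqrt{p_\pi p_\omega}$. Then

$$
P_\pi(p_\omega/q)=P_\pi(q/p_\pi)=\mu\big(\sqrt{p_\pi p_\omega}\big)<1 .
$$

One computation now shows that the numerator and the reciprocal of the denominator both have exponentially small expectation. The two strict inequalities survive small changes in the truth as well as in the alternative. Hence a single finite cover, taken in the space of pairs, handles all alternatives and gives the uniformity in (1.2).

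Consistency of posterior mixtures in compound models was studied by Datta (1991) and by Majumdar, Gilliland and Hannan (1999). Recently, Ignatiadis and Kankanala (2026, Theorem 2) obtained Hellinger contraction rates for bounded real normal means. Their hyperpriors are built from the Dirichlet process, whereas (1.2) allows any hyperprior and infinite dimension.

The two arguments closest to ours, among those we know, concern a fixed true distribution.

* Sriram and Ramamoorthi (2014, Proposition 2.2 and Theorem 2.1) combine compactness with continuity of expected likelihood ratios, as we do. They bound a suitably small fractional moment of the numerator, treat the denominator by the law of large numbers, and match the two exponents. Their extension to non-identically distributed data assumes that one parameter minimizes the Kullback–Leibler divergence for every observation, which generally fails under $\boldsymbol P_{\underline\omega}$.
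* Kleijn and Zhao (2017, Theorem 1.6 and Lemma 2.6) pair each set of alternatives with a set of positive prior mass and handle numerator and denominator together, as we also do. Their observations are identically distributed, and their bound comes from minimax tests against convex hulls.

Normalizing by $q$ removes the tests, the convex hulls, the fractional moments of the numerator, the law of large numbers and the matching of exponents. The individual ingredients are not new. Covering arguments of this kind go back to Wald (1949). Bounding a product of expectations through the average distribution, as in (3.2), is familiar from compound likelihood theory; see Zhang (2009). The geometric mean of two densities also appears in the analysis of expected posterior probabilities by Hart and Rinott (2022).

We take the statements of Majumdar's results from the introduction of his paper. Its later sections were not available to us, so we make no step-by-step comparison with his proof and claim no novelty for the Gaussian calculations in Section 2. No theorem from the papers just discussed is used below.

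## 2. The Gaussian shift experiment

By definition (see LeCam, 1986), the sample space $(\mathscr X,\mathscr F,\mu)$ carries an isonormal process, that is, a linear map $Z:H\to L_2(\mu)$ with $Z(\theta)\sim N(0,\|\theta\|^2)$, and $P_\theta$ has density

$$
p_\theta=\exp\big(Z(\theta)-\|\theta\|^2/2\big).
$$

The normal moment generating function gives, for real $k$ and $\theta,\eta\in H$,

$$
\mu(p_\theta^k)=e^{k(k-1)\|\theta\|^2/2},\qquad \mu(p_\theta p_\eta)=e^{\langle\theta,\eta\rangle}. \tag{2.1}
$$

We write $\|\cdot\|_k$ for the norm of $L_k(\mu)$.

To fix versions, take an orthonormal basis $(e_i)$ of $H$. Define $Z(\theta)(x)$ as $\sum_i\langle\theta,e_i\rangle Z(e_i)(x)$ where this series converges, which it does almost everywhere for each $\theta$, and as $0$ elsewhere. Put $p_\omega(x):=\int p_\theta(x)\,d\omega(\theta)$, replaced by $1$ on the null set where the integral is infinite. Then $p_\omega(x)$ is positive, finite and jointly measurable in $(\omega,x)$. The denominator of (1.1) is positive and has $\mu^n$-integral $1$. Thus (1.1) determines the posterior almost everywhere for $\mu^n$, and hence for every $\boldsymbol P_{\underline\omega}$.

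The following lemma contains all that the main theorem needs from the Gaussian structure.

**Lemma 2.1.** *The maps $\omega\mapsto p_\omega$, $\omega\mapsto1/p_\omega$ and $\omega\mapsto\ln p_\omega$ are continuous from $\Omega$ into $L_3(\mu)$. Consequently, for any fixed $q>0$ with $q,1/q\in L_3(\mu)$, the quantities*

$$
\mathscr I_\pi(\omega),\qquad P_\pi(p_\omega/q),\qquad P_\pi(q/p_\omega)
$$

*are finite and jointly continuous in $(\pi,\omega)\in\Omega^2$.*

**Proof.** Let $M:=\max_{\theta\in\Theta}\|\theta\|$. For each integer $k$, positive or negative, $t\mapsto t^k$ is convex on $(0,\infty)$. Jensen's inequality and (2.1) therefore give

$$
\mu(p_\omega^k)\le e^{k(k-1)M^2/2}\qquad\text{for all }\omega\in\Omega. \tag{2.2}
$$

Suppose $\omega_j\to\omega$. By (2.1) and the weak convergence of product measures on $\Theta^2$,

$$
\|p_{\omega_j}-p_\omega\|_2^2=\iint e^{\langle\theta,\eta\rangle}\,d(\omega_j-\omega)(\theta)\,d(\omega_j-\omega)(\eta)\longrightarrow0 .
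$$

If $g(t)$ is $t$, $1/t$ or $\ln t$, it follows that $g(p_{\omega_j})\to g(p_\omega)$ in $\mu$-probability. Since $g(t)^4\le t^4+t^{-4}$, this sequence is bounded in $L_4(\mu)$ by (2.2), so it converges in $L_3(\mu)$. The second assertion follows by applying Hölder's inequality to $\mu\big(p_\pi(\ln p_\pi-\ln p_\omega)\big)$, $\mu(p_\pi\,p_\omega\,q^{-1})$ and $\mu(p_\pi\,q\,p_\omega^{-1})$. $\square$

## 3. Uniform posterior consistency

**Lemma 3.1.** *Let $q:\mathscr X\to(0,\infty)$ be measurable, and let $A,B\subset\Omega$ be Borel sets with $\Lambda(B)>0$. For every $\underline\omega\in\Omega^n$,*

$$
\boldsymbol P_{\underline\omega}\,\Lambda_{\underline x}(A)\le\int_A\big[P_{\bar\omega}(p_\omega/q)\big]^n\,d\Lambda(\omega)+\frac1{\Lambda(B)^2}\int_B\big[P_{\bar\omega}(q/p_\omega)\big]^n\,d\Lambda(\omega). \tag{3.1}
$$

**Proof.** Put

$$
L_\omega:=\prod_{\alpha=1}^n\frac{p_\omega(x_\alpha)}{q(x_\alpha)},\qquad N:=\int_AL_\omega\,d\Lambda(\omega),\qquad D:=\int_\Omega L_\omega\,d\Lambda(\omega).
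$$

The probability $\Lambda_{\underline x}(A)=N/D$ is at most $N$ if $D\ge1$, and at most $1<1/D$ if $D<1$. Also, $\Lambda(B)^2\le D\int_BL_\omega^{-1}\,d\Lambda$ by the Cauchy–Schwarz inequality. Hence

$$
\Lambda_{\underline x}(A)\le N+\frac1D\le\int_AL_\omega\,d\Lambda+\frac1{\Lambda(B)^2}\int_BL_\omega^{-1}\,d\Lambda .
$$

For measurable $f>0$, independence and the arithmetic–geometric mean inequality give

$$
\boldsymbol P_{\underline\omega}\prod_{\alpha=1}^nf(x_\alpha)=\prod_{\alpha=1}^nP_{\omega_\alpha}f\le\Big(\frac1n\sum_{\alpha=1}^nP_{\omega_\alpha}f\Big)^n=(P_{\bar\omega}f)^n. \tag{3.2}
$$

Take expectations in the bound on $\Lambda_{\underline x}(A)$ by Tonelli's theorem, and apply (3.2) with $f=p_\omega/q$ and with $f=q/p_\omega$. $\square$

**Theorem 3.1.** *Let $\Theta\subset H$ be norm compact and let $\varepsilon>0$. There is an $r\in(0,1)$, depending only on $\Theta$ and $\varepsilon$, with the following property. For every hyperprior $\Lambda$ there is a $C=C(\Theta,\varepsilon,\Lambda)<\infty$ such that*

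$$
\boldsymbol P_{\underline\omega}\,\Lambda_{\underline x}\big(\mathscr V_\varepsilon(\bar\omega)^c\big)\le Cr^n
$$

*for all $n\ge1$ and all $\underline\omega\in\Omega^n$ with $\bar\omega\in S_\Lambda$. In particular, (1.2) holds.*

**Proof.** By Lemma 2.1, the set

$$
K:=\{(\pi,\omega)\in\Omega^2:\mathscr I_\pi(\omega)\ge\varepsilon\}
$$

is compact. If it is empty, there is nothing to prove.

Fix $(\pi_0,\omega_0)\in K$ and put $q:=\sqrt{p_{\pi_0}p_{\omega_0}}$. Both $q$ and $1/q$ lie in $L_3(\mu)$, because $q^{\pm1}\le p_{\pi_0}^{\pm1}+p_{\omega_0}^{\pm1}$. Since $P_{\pi_0}\ne P_{\omega_0}$,

$$
P_{\pi_0}(p_{\omega_0}/q)=P_{\pi_0}(q/p_{\pi_0})=\mu(q)=1-\tfrac12\big\|\sqrt{p_{\pi_0}}-\sqrt{p_{\omega_0}}\big\|_2^2<1 .
$$

Choose $r_0\in(\mu(q),1)$. By Lemma 2.1, there are open sets $B\ni\pi_0$ and $A\ni\omega_0$ such that

$$
\begin{aligned}
P_\pi(p_\omega/q)&\le r_0\quad\text{for }(\pi,\omega)\in B\times A,\\
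P_\pi(q/p_\omega)&\le r_0\quad\text{for }(\pi,\omega)\in B\times B.
\end{aligned} \tag{3.3}
$$

Cover $K$ by finitely many such rectangles $B_j\times A_j$, each with its own $q_j$ and $r_j$, and put $r:=\max_jr_j<1$. Nothing so far depends on $\Lambda$, $n$ or $\underline\omega$.

Now let $\bar\omega\in S_\Lambda$ and $J:=\{j:\bar\omega\in B_j\}$. The sets $A_j$, $j\in J$, cover $\mathscr V_\varepsilon(\bar\omega)^c$. For $j\in J$, the open set $B_j$ meets $S_\Lambda$, so $\Lambda(B_j)>0$. Lemma 3.1 and (3.3), with $\pi=\bar\omega$, give

$$
\boldsymbol P_{\underline\omega}\,\Lambda_{\underline x}\big(\mathscr V_\varepsilon(\bar\omega)^c\big)\le\sum_{j\in J}\boldsymbol P_{\underline\omega}\,\Lambda_{\underline x}(A_j)\le r^n\sum_{j:\ \Lambda(B_j)>0}\Big(1+\frac1{\Lambda(B_j)}\Big).
$$

The last sum is the required constant $C$. $\square$

**Remark 3.1.** No supremum over $\Theta$ or $\Omega$ is ever taken inside an expectation. The proof therefore needs neither bounded nor continuous sample paths of $Z$ on $\Theta$, and no condition on the growth of the metric entropy of $\Theta$. The constants $r$ and $C$ come from compactness and are not explicit.

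This completes the proof of the main theorem. For completeness, we derive the remaining results announced in the introduction of Majumdar (2007). Put $\rho(\omega,\pi):=\|p_\omega-p_\pi\|_1$.

**Proposition 3.1.** *For norm compact $\Theta$, $\rho$ is a metric for weak convergence in $\Omega$.*

**Proof.** By (2.1), $\mu(p_\omega p_\eta)=\int e^{\langle\theta,\eta\rangle}\,d\omega(\theta)$ for every $\eta\in H$. The functions $\theta\mapsto e^{\langle\theta,\eta\rangle}$ span a dense subspace of $C(\Theta)$, by the Stone–Weierstrass theorem. Hence $\rho(\omega,\pi)=0$ forces $\omega=\pi$, and $\rho$ is a metric. The identity map from the compact space $\Omega$ onto $(\Omega,\rho)$ is continuous by Lemma 2.1, so it is a homeomorphism. $\square$

Write $\widehat\Lambda:=\int\omega\,d\Lambda_{\underline x}(\omega)$ for the posterior mean of the mixing distribution. For $\underline\theta\in\Theta^n$, put $\boldsymbol P_{\underline\theta}:=P_{\theta_1}\times\dots\times P_{\theta_n}$ and $G_n:=n^{-1}\sum_\alpha\delta_{\theta_\alpha}$. For a prior $\omega\in\Omega$, let $\omega_{\underline x}$ be the posterior of $\theta$ in the model $\underline x\sim P_\theta^n$, and let $\widehat\omega\in H$ be its mean.

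**Corollary 3.1.** *Let $\Theta$ be norm compact. The following hold as $n\to\infty$.*

(a) *For every $\Lambda$, $\boldsymbol P_{\underline\omega}\,\rho(\widehat\Lambda,\bar\omega)\to0$ uniformly over $\underline\omega$ with $\bar\omega\in S_\Lambda$.*

(b) *If $S_\Lambda=\Omega$, then $\boldsymbol P_{\underline\theta}\,\rho(\widehat\Lambda,G_n)\to0$ uniformly in $\underline\theta\in\Theta^n$, and $P_\omega^n\,\rho(\widehat\Lambda,\omega)\to0$ uniformly in $\omega\in\Omega$.*

(c) *If the prior $\omega$ has support $\Theta$, then $P_\theta^n\,\rho(\omega_{\underline x},\delta_\theta)\to0$ and $P_\theta^n\|\widehat\omega-\theta\|\to0$, both uniformly in $\theta\in\Theta$.*

**Proof.** By Lemma 2.1, $\mathscr I$ has a finite maximum $I^*$ on $\Omega^2$. For every $\varepsilon>0$, Theorem 3.1 gives

$$
\Delta_n:=\sup_{\underline\omega:\ \bar\omega\in S_\Lambda}\boldsymbol P_{\underline\omega}\int\mathscr I_{\bar\omega}(\pi)\,d\Lambda_{\underline x}(\pi)\le\varepsilon+I^*Cr^n .
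$$

Hence $\Delta_n\to0$. By convexity, $\rho(\widehat\Lambda,\bar\omega)\le\int\rho(\pi,\bar\omega)\,d\Lambda_{\underline x}(\pi)$. Pinsker's inequality $\rho(\pi,\bar\omega)^2\le2\mathscr I_{\bar\omega}(\pi)$ and Jensen's inequality then bound the expectation in (a) by $\sqrt{2\Delta_n}$.

Part (b) consists of the cases $\omega_\alpha=\delta_{\theta_\alpha}$ and $\omega_\alpha=\omega$ of (a).

For (c), let $\Lambda$ be the image of $\omega$ under the continuous map $\eta\mapsto\delta_\eta$. Then $S_\Lambda$ contains $\delta_\theta$ for every $\theta\in\Theta$, the posterior $\Lambda_{\underline x}$ is the image of $\omega_{\underline x}$, and $\widehat\Lambda=\omega_{\underline x}$. The first claim is thus (a) with every $\omega_\alpha=\delta_\theta$. Since $\mathscr I_{\delta_\theta}(\delta_\eta)=\|\eta-\theta\|^2/2$, the second follows from

$$
P_\theta^n\|\widehat\omega-\theta\|\le\Big(P_\theta^n\int\|\eta-\theta\|^2\,d\omega_{\underline x}(\eta)\Big)^{1/2}\le\sqrt{2\Delta_n}.\qquad\square
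$$
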